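\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sk}{sk}

\title{Convexity Thresholds for the Left Tail of\\ Gaussian Quadratic Forms with Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraints on the left tail of a Gaussian quadratic form are usually regarded as intractable and are replaced by conservative bounds. We show that they are exactly convex once there is enough diversity. Consider $\tr(X^*WX)$, where the rows of $X$ are independent standard Gaussian vectors of real dimension $d$. Its $\eps$-quantile is concave in $W\succeq0$, for all sizes of $W$, if and only if $\eps\le\PP(\chi_d^2\le d-2)$. For two receive antennas this level is $1-2/e\approx26\%$. Maximizing the quantile over a polytope of diagonal matrices, to inverse polynomial accuracy, takes polynomial time up to this level and is NP-hard above it. We also find the sharp convexity level for two correlated receive antennas. For non-central and indefinite forms with $d\ge3$, we prove concavity for $\eps\le\max\{\eps_0,1/2-C/\sqrt d\}$, where the absolute constants $\eps_0>0$ and $C$ are not computed. For $d\le2$, no positive level works.
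\end{abstract}

\section{Introduction}
The signal-to-noise ratio (SNR) of a diversity receiver is often a Gaussian quadratic form, and its left tail is the outage probability. Ben Issaid, Alouini and Tempone \cite{BAT} constructed an importance sampling (IS) estimator of this tail for a given positive form, and applied it to correlated Nakagami and Rician channels. Such a probability is usually wanted for design. One chooses branch powers, or a transmit covariance, so that the outage probability stays below a target $\eps$. Whether a good estimator leads to a globally optimal design depends on the shape of the feasible set.

Kataoka \cite{Kataoka} showed that a linear constraint with Gaussian coefficients gives a convex set for $\eps\le1/2$. Lagoa \textit{et al.} \cite{LLS} extended this to symmetric log-concave coefficients. Convexity for small $\eps$ is also known for separable constraints \cite{HS,ZL} and, under generalized concavity assumptions, for certain non-linear constraints with elliptical data \cite{LAMR}. For outage constraints on Gaussian quadratic forms, the standard approach is that of Wang \textit{et al.} \cite{Wang}, who replace the feasible set by a convex subset. Exact results have mostly concerned symmetric questions. Bock \textit{et al.} \cite{BDHP} and Roosta-Khorasani and Sz\'ekely \cite{RS} found ranges in which the distribution function of a weighted sum of gamma variables is Schur convex. Abbe \textit{et al.} \cite{AHT} determined the form of the best covariance for an uncorrelated channel with one receive antenna. Schur convexity does not imply that the feasible set is convex, and it does not solve the design problem once correlation or unequal budgets break the symmetry.

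In this work, we show that the answer is governed by the number $d$ of real Gaussian components per row of the channel. Thus $d=2m$ for $m$ independent complex receive antennas, and $d=2k$ for Nakagami fading with half-integer shape $k$. For central positive forms, the constraint is convex in every dimension exactly when
\begin{align}\label{pd}
\eps\le p_d:=\PP(\chi_d^2\le d-2)
\end{align}
(Theorem \ref{T1}). We also give an explicit level for correlated receive antennas in Rayleigh fading, which is sharp for two antennas (Theorem \ref{T2}). The level $p_d$ separates polynomial time from NP-hardness for power allocation under linear constraints (Theorem \ref{T3}). Finally, for $d\ge3$ and independent receive antennas, convexity holds for all non-central and indefinite forms below an absolute positive level, and below a level that tends to $1/2$ as $d$ grows (Theorem \ref{T4}). None of these levels depends on the number of transmit antennas or on their correlation.

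The central case rests on a second-order version of Efron's monotonicity theorem \cite{Efron}: for $d\ge2$, the conditional variance of a central form, given a positive definite one, increases with the conditioning value. We prove this by expressing a logarithmic derivative as the speed of a particle system on a circle. The non-central case uses the exponential change of measure familiar from IS.

Section \ref{S2} fixes the setting, and Section \ref{S3} reviews the known tools. Sections \ref{S4} and \ref{S5} treat the central and the general case. Section \ref{S6} evaluates the levels for some fading models.

\section{Problem Setting}\label{S2}
Let $\F$ be $\R$ or $\C$, and let $X\in\F^{N\times m}$ be a random matrix whose real coordinates are independent standard Gaussian variables. Put $d=m$ if $\F=\R$ and $d=2m$ if $\F=\C$. The rows $X_1,\dots,X_N$ are then standard Gaussian vectors of $\R^d$, and the variables $\xi_i=|X_i|^2$ are independent with law $\chi_d^2$. Write $\langle U,V\rangle=\operatorname{Re}\tr(U^*V)$. We denote by $\cQ_N$ the real vector space of the random variables
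\begin{align}
Q=\langle X,AX\rangle+\langle b,X\rangle+c,\qquad A=A^*\in\F^{N\times N},\quad b\in\F^{N\times m},\quad c\in\R .
\end{align}
The eigenvalues of $Q$ are those of $A$. The law of $X$ is invariant under left multiplication by a unitary matrix over $\F$, so we may always take $A$ diagonal. The central forms are $S_W=\langle X,WX\rangle$.

For $0<\eps<1$, let $q_\eps(Q)$ be the $\eps$-quantile of $Q$. It is unique because the support of $Q$ is an interval. Hence $q_\eps$ is continuous on $\cQ_N$, and
\begin{align}\label{constraint}
\PP(Q<\gamma_0)\le\eps\quad\Longleftrightarrow\quad q_\eps(Q)\ge\gamma_0 .
\end{align}
If $q_\eps$ is concave, the outage constraint (\ref{constraint}) is therefore convex.

\begin{remark}\label{channel}
Let $H=M+\Sigma^{1/2}X$ be a channel with any mean $M$ and any covariance $\Sigma\succeq0$. Then $\tr(H^*WH)$ belongs to $\cQ_N$ and is linear in $W$. If $M=0$, it equals $S_{\Sigma^{1/2}W\Sigma^{1/2}}$. Concavity statements thus transfer to correlated channels at the same level.
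\end{remark}

\section{Review of Quantile Derivatives and Gaussian Polynomials}\label{S3}
Let $f$ be the density of $Q$. For a polynomial $P$ in the real coordinates of $X$, and for $R\in\cQ_N$, we set
\begin{align}
g_P(t)=f(t)\,\E[P\mid Q=t],\qquad \Psi(t)=g_{R^2}(t)-\frac{g_R(t)^2}{f(t)}=f(t)\Var(R\mid Q=t).
\end{align}
Adding a linear combination of $1$ and $Q$ to $R$ does not change $\Psi$.

We call $Q$ \emph{smoothed} if some row of $X$ enters $Q$ only through a non-zero linear term. Integrating over that row shows that $f>0$ and that every $g_P$ is smooth on $\R$. The following formulas are those of Gouri\'eroux \textit{et al.} \cite{GLSc}.

\begin{proposition}\label{P1}
Suppose that $Q=S_W$ with $W\succ0$ and $R=S_\Delta$ with $\Delta$ Hermitian, or that $Q$ is smoothed and $R$ does not involve the smoothing row. Let $q(h)=q_\eps(Q+hR)$ and $t=q(0)$. Then
\begin{align}
q'(0)=\E[R\mid Q=t],\qquad q''(0)=-\Psi'(t)/f(t).
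\end{align}
\end{proposition}
\begin{proof}
The function $F(y,h)=\PP(Q+hR\le y)$ is smooth near $(t,0)$, and $f(t)>0$. This follows by integrating out the norm of $X$ in the first case and the smoothing row in the second. If $\phi'$ is a test function, then $\E\phi(Q+hR)=\phi(\infty)-\int\phi'(y)F(y,h)\,dy$. Differentiating at $h=0$ gives $F_h=-g_R$ and $F_{hh}=g_{R^2}'$. We now differentiate $F(q(h),h)=\eps$ twice and obtain
\[
fq'=g_R,\qquad fq''+f'q'^2-2g_R'q'+g_{R^2}'=0 .
\]
The last three terms add up to $\Psi'$.
\end{proof}

We also use two inequalities for a polynomial $P$ of degree at most $k$ in Gaussian variables. The first is hypercontractivity \cite[Ch. 5]{Janson}, $\|P\|_4\le3^{k/2}\|P\|_2$. Suppose that $k=2$, $\E P=0$ and $\E P^2=1$. H\"older's inequality gives $\E|P|\ge1/9$, so $\PP(P\le0)\ge1/324$ by the Cauchy--Schwarz inequality. By Chebyshev's inequality, there are absolute constants $K_0,c_0>0$ with
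\begin{align}\label{mass}
\PP(-K_0\le P\le0)\ge c_0 .
\end{align}
The second is the Carbery--Wright inequality \cite{CW}. For $k=2$ and $P\ne0$, it reads $\PP(|P|\le\delta\|P\|_2)\le C\sqrt\delta$. Choosing $C\sqrt\delta=\PP(\mathcal E)/2$, we get for every event $\mathcal E$
\begin{align}\label{remez}
\E[P^2;\mathcal E]\ge c\,\PP(\mathcal E)^5\,\E P^2 .
\end{align}
Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

\section{Central Case}\label{S4}
By Proposition \ref{P1}, we need $\Psi=f\cdot\Var(R\mid Q=\cdot)$ to be non-decreasing at the quantile. We treat the two factors in turn.

\subsection{The Conditional Variance}
\begin{proposition}\label{P2}
Let $d\ge2$, let $W\succ0$, and let $\Delta$ be Hermitian. Then $\Var(S_\Delta\mid S_W=t)$ is non-decreasing in $t>0$.
\end{proposition}
\begin{proof}
The case $N=1$ is trivial, so let $N\ge2$. For $a\ge1$ and $\beta\in\R^N$, define
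\begin{align}
Z_t(\beta)=\int_{\{x\ge0,\ x_1+\dots+x_N=t\}}\ \prod_{i=1}^Nx_i^{a-1}e^{-\beta_ix_i}\,dx_2\cdots dx_N .
\end{align}
We first show that
\begin{align}\label{ratio}
\beta\mapsto\log Z_{t'}(\beta)-\log Z_t(\beta)\quad\text{is convex whenever }0<t<t'.
\end{align}
By continuity in $a$, we may assume $a>1$.

\emph{Regularization.} For $0<\eta\le1$, let $U(x)=(a-1)/x$ for $x\ge\eta$, and continue $U$ along its tangent line for $x<\eta$. Then $U$ is $C^1$, convex, decreasing and Lipschitz on $\R$. Let $\rho$ solve $\rho'=U\rho$ with $\rho(x)=x^{a-1}$ for $x\ge\eta$. Define $Z_t^\eta$ by integrating $\prod_i\rho(x_i)e^{-\beta_ix_i}$ over the whole hyperplane $\sum_ix_i=t$. We have $\rho(x)\le e^{-(a-1)x^2/2}$ for $x\le0$ and $\rho(x)\le(1+x)^{a-1}$ for $x\ge0$. On the hyperplane, the positive coordinates are bounded by $t$ plus the sum of the negative parts. Dominated convergence therefore gives $Z_t^\eta\to Z_t$ as $\eta\to0$. It suffices to prove that $\partial_t\log Z_t^\eta$ is convex in $\beta$.

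Let $\pi$ be the probability density proportional to the integrand, and put $u_i=U(x_i)-\beta_i$. Since $x_1=t-x_2-\dots-x_N$,
\begin{align}\label{score}
\partial_t\log Z_t^\eta(\beta)=\E_\pi u_1 .
\end{align}

\emph{A particle system.} Take independent Brownian motions $\omega_1,\dots,\omega_N$, and solve
\begin{align}\label{sde}
dY_i=\big(U(Y_i-Y_{i-1})-\beta_i\big)\,d\tau+d\omega_i,\qquad Y_i(0)=0\quad(1\le i\le N),
\end{align}
with the convention $Y_0=Y_N-t$. The gaps $x_i=Y_i-Y_{i-1}$ form a diffusion on the hyperplane $\sum_ix_i=t$. With cyclic indices and $D_i=\partial_i-\partial_{i+1}$, its generator is $\mathcal L=\sum_i(\frac12D_i^2+u_iD_i)$. Since $D_i\pi=(u_i-u_{i+1})\pi$, we find
\[
\mathcal L^*\pi=-\frac12\sum_iD_i\big[(u_i+u_{i+1})\pi\big]
=-\frac\pi2\sum_i\big[U'(x_i)-U'(x_{i+1})+u_i^2-u_{i+1}^2\big]=0 .
\]
The drift is Lipschitz, and the covariance is constant and non-degenerate on the hyperplane. For such a diffusion, a probability density with $\mathcal L^*\pi=0$ is invariant \cite[Thm. 4.9.17]{EK}. Moreover, time averages of $\pi$-integrable functions converge almost surely to their means, from every starting point \cite[Ch. 4]{Khas}. By (\ref{score}) and (\ref{sde}), for each $\beta$,
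\begin{align}\label{speed}
Y_1(\tau)/\tau\longrightarrow\partial_t\log Z_t^\eta(\beta)\quad\text{almost surely as }\tau\to\infty .
\end{align}

\emph{Pathwise convexity.} Fix the Brownian paths. One Euler step of length $h$ for (\ref{sde}) replaces $Y_i$ by $Y_i+hU(Y_i-Y_{i-1})-h\beta_i$ plus a Brownian increment. When $h\|U'\|_\infty\le1$, the map $(y,y')\mapsto y+hU(y-y')$ is convex and non-decreasing in both arguments. By induction, every coordinate of the Euler scheme is convex in $\beta$. The scheme converges pathwise, because the drift is Lipschitz and the noise is additive. Hence $Y_1(\tau)$ is convex in $\beta$. Applying (\ref{speed}) at two points and at a convex combination of them shows that $\partial_t\log Z_t^\eta$ is convex. This proves (\ref{ratio}).

\emph{Passage to matrices.} Let $\Theta$ be uniform on the unit sphere of $\F^{N\times m}$. For Hermitian $B$, set
\begin{align}\label{Lam}
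\Lambda_t(B)=\log\E\,e^{-t\langle\Theta,B\Theta\rangle}.
\end{align}
The squared row norms of $\Theta$ have the Dirichlet law with all parameters equal to $a=d/2$. Thus $\Lambda_t(B)$ equals $\log Z_t$ at the eigenvalues of $B$, plus a term independent of $B$. By the theorem of Davis \cite{Davis}, a symmetric convex function of the eigenvalues is a convex function of the Hermitian matrix. So (\ref{ratio}) shows that $\Lambda_{t'}-\Lambda_t$ is convex for $t<t'$.

Now take $B=W^{-1}/2$ and $\Delta'=W^{-1/2}\Delta W^{-1/2}$. Given $S_W=t$, the matrix $W^{1/2}X/\sqrt t$ has density proportional to $e^{-t\langle\Theta,B\Theta\rangle}$ on the sphere. Therefore
\[
\Var(S_\Delta\mid S_W=t)=\partial_h^2\Lambda_t(B+h\Delta')\big|_{h=0},
\]
which is non-decreasing in $t$.
\end{proof}

\begin{remark}
The system (\ref{sde}) is a cyclic version of the Brownian tandem systems whose product-form invariant laws were studied by O'Connell and Ortmann \cite{OO}. Proving convexity through a monotone convex recursion is a method from queueing theory \cite{SY}. For $a=1$, (\ref{ratio}) is a continuous analogue of McLeod's conjecture on ratios of complete homogeneous symmetric polynomials, recently proved by Sra \cite{Sra}. We do not use that result.
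\end{remark}

\subsection{The Position of the Mode}
For $0<r<1$, define
\begin{align}
p(r)=1-(1+r)\,r^{r/(1-r)},\qquad p(1)=1-2/e .
\end{align}
If $E_1,E_2$ are independent unit exponential variables and $r<1$, then $E_1+rE_2$ has density $(e^{-t}-e^{-t/r})/(1-r)$ and mode $\frac r{1-r}\log\frac1r$. The mass to the left of the mode is $p(r)$, and this remains true for $r=1$. Likewise, $p_d$ is the mass of $\chi_d^2$ to the left of its mode.

\begin{proposition}\label{P3}
Let $W$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$. The density of $S_W$ is non-decreasing on $(0,q_p(S_W)]$ in each of the following cases:
\begin{enumerate}
\item[(i)] $d\ge3$ and $p=p_d$;
\item[(ii)] $d=2$, $N\ge2$, $\lambda_2\ge r\lambda_1$ with $0<r\le1$, and $p=p(r)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $0<\eps_1<\eps_2<\eps_3<1$, write $q_j=q_{\eps_j}(Q)$, and let $\sk(Q)=(q_3-q_2)/(q_2-q_1)$. Comparing these ratios is the convex transform order of van Zwet \cite{vZ}. Let $Q=S_W$ and $R=S_\Delta$, and suppose that $M(t)=\E[R\mid Q=t]$ is concave. Proposition \ref{P1} gives
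\begin{align}\label{flow}
\partial_h\log\sk(Q+hR)\big|_{h=0}=\frac{M(q_3)-M(q_2)}{q_3-q_2}-\frac{M(q_2)-M(q_1)}{q_2-q_1}\le0 .
\end{align}

(i) Take $R=S_I$, and write $\Lambda(t)=\Lambda_t(W^{-1}/2)$ as in (\ref{Lam}). Then $M(t)=-2t\Lambda'(t)$ and $\Var(R\mid Q=t)=4t^2\Lambda''(t)$. It follows that
\[
\partial_t\Var(R\mid Q=t)=-2tM''(t),
\]
so $M$ is concave by Proposition \ref{P2}. By (\ref{flow}), lowering all eigenvalues by the same amount does not decrease $\sk$. Assume that the eigenvalues are distinct. We lower them until the smallest vanishes, discard that row, and repeat until one row is left. This gives $\sk(S_W)\le\sk(\xi_1)$. Equal eigenvalues follow by continuity.

(ii) The variables $x_i=\lambda_i\xi_i$ are exponential with rates $\beta_1\le\dots\le\beta_N$. We show that $M(t)=\E[x_N\mid S_W=t]$ is concave, by the variation diminishing method \cite{Karlin}. Let $e_i(y)=e^{-\beta_iy}$ on $(0,\infty)$. Then $f$ is a positive multiple of $e_1*\dots*e_N$, and $g_{x_i}=f*e_i$. For real $\alpha,\alpha'$, we therefore have
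\begin{align}\label{sign}
f(t)\big(M(t)-\alpha-\alpha't\big)=(f*k)(t)-\alpha f(t),\qquad k=e_N-\alpha'\sum_ie_i .
\end{align}
Since $\beta_N$ is the largest rate, $k$ changes sign at most once, from $+$ to $-$.

Call a function \emph{good} if it does not take the signs $+,-,+$ at three increasing points. The function $v_1=e_1*k-\alpha e_1$ is good, because the derivative of $e^{\beta_1t}v_1(t)$ has the sign of $k$. If $v$ is good, so is $e_i*v$. Otherwise $\int_0^te^{\beta_iy}v(y)\,dy$ would rise from zero, fall, and rise again. Hence (\ref{sign}) is good for all $\alpha,\alpha'$, which means that $M$ is concave.

By (\ref{flow}), lowering the smallest eigenvalue does not decrease $\sk$. We remove $\lambda_N,\dots,\lambda_3$ in turn, and then lower $\lambda_2$ to $r\lambda_1$. This gives $\sk(S_W)\le\sk(\xi_1+r\xi_2)$.

In both cases, the comparison variable has an increasing density up to its $p$-quantile, so its quantile function is concave on $(0,p]$. Thus $\sk(S_W)\le(\eps_3-\eps_2)/(\eps_2-\eps_1)$ whenever $\eps_3\le p$. So $\eps\mapsto q_\eps(S_W)$ is concave on $(0,p]$. Its derivative is $1/f(q_\eps)$, and the claim follows.
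\end{proof}

\subsection{The Sharp Level}
\begin{theorem}\label{T1}
Let $d\ge1$ and $0<\eps<1$, and let $p_d$ be given by (\ref{pd}), so that $p_1=p_2=0$.
\begin{enumerate}
\item[(a)] If $\eps\le p_d$, then $W\mapsto q_\eps(S_W)$ is concave on $\{W\succeq0\}$ for every $N$.
\item[(b)] If $\eps>p_d$, then $\{W\succeq0:\PP(S_W<\gamma_0)\le\eps\}$ is non-convex for every $N\ge3$ and $\gamma_0>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $W\succ0$. By Propositions \ref{P2} and \ref{P3}(i), both factors of $\Psi$ have a non-negative derivative at $q_\eps(S_W)$. By Proposition \ref{P1}, the second derivative of the quantile is non-positive in every direction. Continuity extends concavity to the closed cone.

(b) Let $\xi_0,\dots,\xi_n$ be independent with law $\chi_d^2$ and distribution function $G$. Put $t_0=G^{-1}(\eps)$. Since $\eps>p_d$,
\[
\kappa:=-\frac{\Var(\xi_0)\,G''(t_0)}{2G'(t_0)}>0 .
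\]
In this proof, constants depend on $G$ and $\eps$ but not on $n$. For $w\in[0,\infty)^n$, the variable $D=\sum_{i\ge1}w_i(\xi_i-\E\xi_0)$ satisfies $\E D^2=\Var(\xi_0)|w|^2$ and $\E|D|^3=O(|w|^3)$. As $G$ is bounded, and smooth near $t_0$, its second-order Taylor expansion at $t_0$ has a cubic remainder bound on all of $\R$. Hence
\[
\PP(\xi_0+D\le t_0+z)=\E\,G(t_0+z-D)=\eps+G'(t_0)\big(z-\kappa|w|^2\big)+O(z^2+|z|^3+|w|^3).
\]
Taking $z=\kappa|w|^2\pm C|w|^3$ with $C$ large, we obtain for small $|w|$
\begin{align}\label{expand}
q_\eps\Big(\xi_0+\sum_{i=1}^nw_i\xi_i\Big)=t_0+\E\xi_0\sum_{i=1}^nw_i+\kappa|w|^2+O(|w|^3).
\end{align}
The matrices $\diag(1,2\tau,0)$ and $\diag(1,0,2\tau)$ have the same quantile. The quantile of their midpoint is smaller by $2\kappa\tau^2+O(\tau^3)$, which is positive for small $\tau>0$. Scaling and padding with zeros complete the proof.
\end{proof}

The same method applies when the columns of the channel are correlated.

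\begin{theorem}\label{T2}
Let $\F=\C$ and $m\ge2$. Let $\Sigma_r\succ0$ be an $m\times m$ matrix, and let $r$ be the ratio of its second largest eigenvalue to its largest. If $0<\eps\le p(r)$, then $W\mapsto q_\eps\big(\tr(X^*WX\Sigma_r)\big)$ is concave on $\{W\succeq0\}$ for every $N$. If $m=2$, $N\ge3$ and $p(r)<\eps<1$, then the corresponding constraint (\ref{constraint}) is non-convex for every $\gamma_0>0$.
\end{theorem}
\begin{proof}
After stacking the columns of $X$, we have a central form in one complex Gaussian vector, so $d=2$. Its matrix $\Sigma_r^T\otimes W$ is linear in $W$, and its second eigenvalue is at least $r$ times its first. Propositions \ref{P1}, \ref{P2} and \ref{P3}(ii) give concavity as before.

For $m=2$ and diagonal $W$, the form is a weighted sum of independent copies of a multiple of $E_1+rE_2$. The density of this variable has a negative derivative beyond its mode. The proof of Theorem \ref{T1}(b) applies with this law in place of $\chi_d^2$.
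\end{proof}

\subsection{Computational Complexity}
Fix $d$ and a rational $\eps\in(0,1)$. The input of the \emph{power allocation problem} is a non-empty polytope $\mathcal P\subseteq[0,1]^N$, given by rational inequalities, and a positive integer $k$ written in unary. The task is to compute $\max_{w\in\mathcal P}q(w)$ within $1/k$, where $q(w)=q_\eps(\sum_iw_i\xi_i)$.

\begin{theorem}\label{T3}
The power allocation problem can be solved in polynomial time if $\eps\le p_d$. It is NP-hard if $\eps>p_d$.
\end{theorem}
\begin{proof}
Let $\eps\le p_d$, and let $w$ have positive entries. Weighting the $\chi_d^2$ density by its argument gives $d$ times the $\chi_{d+2}^2$ density. So Propositions \ref{P1} and \ref{P3} give
\[
0\le\partial_iq=\frac{d\,\E f(q-w_i\chi_2^2)}{f(q)}\le d .
\]
Adding $\eta=1/(2dNk)$ to every coordinate therefore changes the optimum by at most $1/(2k)$. We may thus assume $\mathcal P\subseteq[\eta,2]^N$. On this set, $q\le4Nd$ by Markov's inequality.

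Expanding the Laplace transform gives the classical series \cite{Kotz}
\[
F(t):=\PP\Big(\sum_iw_i\xi_i\le t\Big)=\prod_i(2w_i)^{-d/2}\sum_{l\ge0}\frac{c_l\,t^{Nd/2+l}}{\Gamma(Nd/2+l+1)},
\]
where $\sum_lc_lz^l=\prod_i(1+z/(2w_i))^{-d/2}$. The first term of $F(t)$ is at most $e^{t/\eta}$, and the $l$th is at most $(t/\eta)^l/l!$ times the first in absolute value. For $t\le4Nd$, we can thus compute $j$ bits of $F(t)$ in time polynomial in $j$ and the input size. Since $f\le1/\eta$, bisection finds $t$ with $\eps-2^{-j}\le F(t)\le\eps$. Convexity of $F$ on $[0,q]$ gives $0\le q-t\le2^{-j}q/\eps$.

This yields a weak membership oracle for $\{(w,u):w\in\mathcal P,\ -1\le u\le q(w)\}$. This set is convex by Theorem \ref{T1}. Linear programming provides its affine hull and an inner ball within that hull. Over a convex body with known inner and outer balls and such an oracle, a linear function can be approximately maximized in polynomial time \cite[Sect. 4.3]{GLS}. We maximize $u$.

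Now let $\eps>p_d$. We reduce from one-in-three satisfiability without negations, which is NP-complete \cite[Problem LO4]{GJ}. For an instance with $n$ variables, consider the $y\in[0,1]^{2n}$ such that $y_i+y_{n+i}=1$ for $i\le n$ and $y_i+y_j+y_l=1$ for each clause $\{i,j,l\}$. This polytope is non-empty, since we may take $y_1=\dots=y_n=1/3$. On it,
\[
\sum_iy_i=n,\qquad n-|y|^2=2\sum_{i\le n}y_i(1-y_i).
\]
If the instance is satisfiable, then $\max|y|^2=n$. If $|y|^2>n-3/8$, every $y_i$ is at distance less than $1/4$ from $\{0,1\}$, and rounding satisfies every clause. So an unsatisfiable instance has $\max|y|^2\le n-3/8$.

Let $\mathcal P$ consist of the vectors $(1,n^{-2}y)$. By (\ref{expand}), the optimum is
\[
t_0+d/n+\kappa n^{-4}\max|y|^2+O(n^{-9/2}).
\]
The constants $t_0$ and $\kappa$ can be computed to inverse polynomial accuracy in polynomial time. For large $n$, the choice $k=n^5$ therefore decides the instance.
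\end{proof}

\section{Non-Central and Indefinite Case}\label{S5}
Throughout this section, $d\ge3$. We collect the real coordinates of $X$ in $x\in\R^{Nd}$. We identify $A$ with the real symmetric matrix of the map $X\mapsto AX$, in which each eigenvalue is repeated $d$ times. Traces and Frobenius norms refer to this matrix, and $\|A\|$ is the operator norm. We call $Q$ \emph{standardized} if $\E Q=0$ and $\E Q^2=1$. In that case,
\begin{align}\label{std}
Q=x^TAx+b^Tx-\tr A,\qquad 2\|A\|_F^2+|b|^2=1,\qquad\|A\|\le(2d)^{-1/2}.
\end{align}
If $A$ is diagonal and the first row of $X$ has eigenvalue $\lambda\ne0$, completing the square gives
\begin{align}\label{split}
Q=\lambda|z|^2-\ell+Q_2,\qquad z=X_1+\mu,\qquad\ell=\lambda(d+|\mu|^2).
\end{align}
Here $Q_2$ is a centered form in the other rows, with standard deviation $\tau\le1$. By (\ref{std}),
\begin{align}\label{sizes}
|\mu|\le\frac1{2|\lambda|},\qquad d\le\frac1{2\lambda^2},\qquad3|\lambda|\le|\ell|\le\frac1{|\lambda|}.
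\end{align}
We first estimate $\Psi$ at the mean of $Q$. A change of measure then moves the quantile to the mean.

\subsection{Estimates at the Mean}
\begin{proposition}\label{P4}
Let $Q\in\cQ_N$ be standardized and smoothed, and let $\eta=\|A\|$.
\begin{enumerate}
\item[(i)] For every polynomial $P$ of degree at most $4$, we have $|g_P(0)|+|g_P'(0)|\le C\|P\|_2$.
\item[(ii)] There is an absolute $\eta_0>0$ such that, if $\eta\le\eta_0$, then $|\Psi'(0)|\le Cd^{-1/2}\Psi(0)$ for every $R\in\cQ_N$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\varphi(u)=\E e^{iuQ}$, $\hat g_P(u)=\E[Pe^{iuQ}]$, $V=(I-2iuA)^{-1}$ and $\nu=iuVb$. Gaussian integration gives
\begin{align}
\E\big[e^{y^Tx-|y|^2/2}e^{iuQ}\big]&=\varphi(u)\exp\big(y^T\nu+\tfrac12y^T(V-I)y\big),\label{gen}\\
L(u):=-\log|\varphi(u)|&=\sum_{j=1}^{Nd}\Big[\frac14\log(1+4\lambda_j^2u^2)+\frac{u^2b_j^2}{2(1+4\lambda_j^2u^2)}\Big],\label{modulus}
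\end{align}
where the coordinates are chosen so that $A=\diag(\lambda_j)$.

\emph{Decay.} By (\ref{modulus}), $|\nu|^2\le2L$ and $\|V-I\|_F^2\le4L$. The left side of (\ref{gen}) generates the Hermite coefficients of $e^{iuQ}$. So its coefficient tensors of order at most $6$ are $\varphi$ times sums of a bounded number of tensor products of $\nu$ and $V-I$. By the Cauchy--Schwarz inequality,
\begin{align}\label{decay}
|\hat g_P(u)|\le C(1+L)^3e^{-L}\|P\|_2\le C|\varphi(u)|^{0.9}\|P\|_2\qquad(\deg P\le6).
\end{align}
For $|u|\le1/\eta$, (\ref{std}) and (\ref{modulus}) give $|\varphi(u)|\le e^{-u^2/10}$. Each term of (\ref{modulus}) is non-decreasing in $|u|$, and at least three have $|\lambda_j|=\eta$. So for $|u|\ge1/\eta$,
\[
|\varphi(u)|\le Ce^{-1/(10\eta^2)}(\eta|u|)^{-3/2}.
\]
In particular, $|\varphi(u)|\le C(1+|u|)^{-3/2}$ for every standardized form, smoothed or not.

If $\eta>0$, use (\ref{split}) with $|\lambda|=\eta$. Applying the last bound to $Q_2$ gives $|\varphi(u)|\le C(\eta|u|)^{-3/2}(1+\tau|u|)^{-3/2}$. We write $|\varphi|^{0.9}=|\varphi|^{0.1}|\varphi|^{0.8}$ in (\ref{decay}) and obtain
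\begin{align}\label{far}
|\hat g_P(u)|\le Ce^{-c/\eta^2}(\eta|u|)^{-6/5}(1+\tau|u|)^{-6/5}\|P\|_2\qquad(|u|\ge1/\eta,\ \deg P\le6).
\end{align}

\emph{Removal of the high frequencies.} We claim that, for $\deg P\le4$ and $j=0,1$,
\begin{align}\label{inv}
g_P^{(j)}(0)=\frac1{2\pi}\int_{|u|\le1/\eta}(-iu)^j\hat g_P(u)\,du+O(\eta\|P\|_2).
\end{align}
Since $Q$ is smoothed, all the transforms decay rapidly and Fourier inversion applies. The claim is immediate if $\eta=0$, and for $j=0$ it follows from (\ref{far}).

For $j=1$, let $\nabla_1$ be the gradient in $X_1$, and set $P^\sharp=\frac12\big[(z\cdot X_1-d)P-z\cdot\nabla_1P\big]$. Gaussian integration by parts gives $\hat g_{P^\sharp}=iu\,\E[P\lambda|z|^2e^{iuQ}]$. Since $\lambda|z|^2=Q+\ell-Q_2$, this reads
\begin{align}\label{ibp}
iu\ell\,\hat g_P=\hat g_{P^\sharp}+iu\,\hat g_{PQ_2}-u\,\frac{d\hat g_P}{du}.
\end{align}
Hypercontractivity and (\ref{sizes}) give $\|P^\sharp\|_2\le C\|P\|_2/\eta$ and $\|PQ_2\|_2\le C\tau\|P\|_2$. Integrate (\ref{ibp}) over $|u|\ge1/\eta$, treating the last term by parts. We use (\ref{far}), the bound $\tau|u|(1+\tau|u|)^{-6/5}\le1$, and $|\ell|\ge3\eta$. The result is
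\[
\Big|\int_{|u|\ge1/\eta}u\,\hat g_P(u)\,du\Big|\le C\eta^{-3}e^{-c/\eta^2}\|P\|_2\le C\eta\|P\|_2 .
\]
This proves (\ref{inv}). Part (i) follows from (\ref{inv}) and (\ref{decay}).

\emph{Small eigenvalues.} If $R$ is a combination of $1$ and $Q$, then $\Psi=0$. Otherwise, we may assume that $R=x^TDx+v^Tx-\tr D$ is standardized and that $\E[QR]=2\tr(AD)+b^Tv=0$. By (\ref{gen}), the ratios $\hat g_R/\varphi$ and $\hat g_{R^2}/\varphi$ are given by the Gaussian moment formulas with mean $\nu$ and covariance $V$. Put $\rho=b^TDb$. Using $\|V\|\le1$ and $V-I=2iuAV$, we find that the corresponding mean and variance of $R$ are
\begin{align*}
\tr D(V-I)+\nu^TD\nu+v^T\nu&=-\rho u^2+O\big(\eta(1+|u|)^3\big),\\
2\tr(DV)^2+(2D\nu+v)^TV(2D\nu+v)&=1+4iu\,v^TDb-4u^2|Db|^2+O\big(\eta(1+|u|)^3\big).
\end{align*}
Also $\log\varphi=-u^2/2+O(\eta|u|^3)$, so $\varphi=e^{-u^2/2}+O(\eta|u|^3e^{-u^2/10})$ for $|u|\le1/\eta$. Substituting in (\ref{inv}) gives
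\begin{align*}
\sqrt{2\pi}\,(f,g_R,g_{R^2})(0)&=\big(1,\,-\rho,\,1+3\rho^2-4|Db|^2\big)+O(\eta),\\
\sqrt{2\pi}\,(f',g_R',g_{R^2}')(0)&=\big(0,\,0,\,4v^TDb\big)+O(\eta).
\end{align*}
Both $\eta$ and $\|D\|$ are at most $(2d)^{-1/2}$. For small $\eta$, we conclude that $\sqrt{2\pi}\,\Psi(0)\ge1-2/d-O(\eta)\ge1/4$ and $|\Psi'(0)|\le Cd^{-1/2}$.
\end{proof}

\begin{proposition}\label{P5}
Let $Q\in\cQ_N$ be standardized and smoothed, with an eigenvalue $\lambda\ge\eta>0$. There are constants $C_\eta,c_\eta>0$, depending only on $\eta$, such that for every $R\in\cQ_N$
\begin{align}
|\Psi'(0)|\le C_\eta\Psi(0),\qquad\Psi'(0)+\frac{\Psi(0)}{2\lambda}\ge c_\eta\Psi(0).
\end{align}
\end{proposition}
\begin{proof}
Write $Q=\lambda|z|^2-Y$, where $Y=\ell-Q_2$ as in (\ref{split}). Subtract a multiple of $Q$ from $R$ to remove the term $|X_1|^2$. Then subtract a constant so that $g_R(0)=0$. With $g=g_{R^2}$, we now have $\Psi(0)=g(0)$ and $\Psi'(0)=g'(0)$. By Proposition \ref{P4}(i), both are at most $C\,\E R^2$ in absolute value. It suffices to show that
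\begin{align}\label{lower}
g(0)\ge c_\eta\E R^2,\qquad g'(0)+\frac{g(0)}{2\lambda}\ge c_\eta\E R^2 .
\end{align}

Given the other rows, $R=\alpha+v\cdot z$ is affine in $z$. Let $h$ be the conditional density of $\lambda|z|^2$ weighted by $R^2$. Split $v=(v_1,v_\perp)$ along the direction of $\mu$, which is arbitrary if $\mu=0$. Integrating over the $d-1$ orthogonal directions gives, for $s>0$,
\begin{align*}
h(\lambda s)&=a_d\,\lambda^{-1}e^{-|\mu|^2/2}e^{-s/2}J_{|\mu|}(s),\\
J_k(s)&=\int_{\zeta^2<s}e^{k\zeta}\Big[(\alpha+v_1\zeta)^2+\frac{|v_\perp|^2(s-\zeta^2)}{d-1}\Big](s-\zeta^2)^{(d-3)/2}\,d\zeta ,
\end{align*}
where $a_d>0$ depends only on $d$. Because $d\ge3$, the integrand, extended by zero, is non-decreasing in $s$ for each $\zeta$. Hence
\[
J_k(s)\ge e^{-k\sqrt s}J_0(s),\qquad J_k'(s)\ge e^{-k\sqrt s}J_0'(s),\qquad J_0(s)=a_d'\,s^{d/2-1}\Big(\alpha^2+\frac{s|v|^2}d\Big),
\]
with $a_d'>0$. In particular, $h$ extended by zero is continuous, and $e^{y/(2\lambda)}h(y)$ is non-decreasing on $\R$.

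By (\ref{sizes}), $d$ and $|\mu|$ are bounded in terms of $\eta$, and $\eta\le\lambda\le1$. So for $y$ in the interval $\mathcal I=[3\eta,1/\eta+K_0]$,
\[
\min\Big\{h(y),\ h'(y)+\frac{h(y)}{2\lambda}\Big\}\ge c_\eta(\alpha^2+|v|^2)\ge c_\eta'\,\E[R^2\mid X_2,\dots,X_N].
\]
We have $g(t)=\E h(t+Y)$ for every $t$, since both sides are continuous. Apply Fatou's lemma to the non-negative difference quotients of $e^{t/(2\lambda)}h(t+Y)$ at $t=0$. It follows that both left sides in (\ref{lower}) are at least $c_\eta'\E[R^2;Y\in\mathcal I]$. By (\ref{mass}) and (\ref{sizes}), $\PP(Y\in\mathcal I)\ge\PP(-K_0\le Q_2\le0)\ge c_0$. Now (\ref{remez}) proves (\ref{lower}).
\end{proof}

\subsection{Change of Measure}
\begin{theorem}\label{T4}
There are absolute constants $\eps_0>0$ and $C_0$ with the following property. If $d\ge3$ and
\begin{align}\label{level}
0<\eps\le\max\Big\{\eps_0,\ \frac12-\frac{C_0}{\sqrt d}\Big\},
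\end{align}
then $q_\eps$ is concave on the whole space $\cQ_N$, for every $N$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{P4}(ii) when $\|A\|\le\eta_0$. Otherwise, apply Proposition \ref{P5} to $Q$ or $-Q$, and note that $d\le1/(2\eta_0^2)$. We obtain an absolute constant $K$ such that
\begin{align}\label{uniform}
|\Psi'(0)|\le Kd^{-1/2}\Psi(0)
\end{align}
for every standardized smoothed $Q$ and every $R$.

Next, diagonalize $A$ and rotate each row so that its linear coefficient has equal coordinates. A standardized $Q$ is then a sum of $d$ independent copies of a centered quadratic polynomial. Hypercontractivity and the Berry--Esseen theorem give
\begin{align}\label{BE}
\PP(Q\le0)\ge\frac12-\frac C{\sqrt d}.
\end{align}

It suffices to prove concavity along each line $Q+hR$. Adjoin a row to $X$ and add a small multiple of one of its coordinates to $Q$. By continuity of $q_\eps$ and Proposition \ref{P1}, it is enough to show that $\Psi'(t)\ge0$ at $t=q_\eps(Q)$ for smoothed $Q$. We take $\eps_0$ small and $C_0$ large, so that (\ref{mass}) and (\ref{BE}) give $t<\E Q$.

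For $s\ge0$ with $I+2sA\succ0$, let $\PP_s$ have density proportional to $e^{-sQ}$ with respect to $\PP$. The mean $\E_sQ$ is continuous in $s$ and tends to $-\infty$ at the right end of this range. Indeed, if the end is finite, then $\E e^{-sQ}$ blows up there. If it is infinite, we use that $Q$ is unbounded below. Choose $s>0$ with $\E_sQ=t$, and let $\sigma^2$ be the variance of $Q$ under $\PP_s$.

Under $\PP_s$, the matrix $X$ is a constant plus $(I+2sA)^{-1/2}\tilde X$, with $\tilde X$ standard. As functions of $\tilde X$, both $R$ and $\tilde Q=(Q-t)/\sigma$ are again forms of our class, and $\tilde Q$ is standardized and smoothed. Let $\tilde\Psi$ be the function associated with this pair under $\PP_s$, and put $\theta=s\sigma$. Conditional laws given $Q$ are the same under both measures. So $\Psi(t+\sigma y)$ is a positive constant times $e^{\theta y}\tilde\Psi(y)$. The IS identity for the left tail is
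\begin{align}\label{IS}
\eps=\frac{\E_s[e^{\theta\tilde Q};\tilde Q\le0]}{\E_se^{\theta\tilde Q}} .
\end{align}

Suppose that $\Psi'(t)<0$, that is, $\tilde\Psi'(0)+\theta\tilde\Psi(0)<0$. By (\ref{uniform}), we have $\tilde\Psi(0)>0$ and $\theta<Kd^{-1/2}\le K$. Let $\lambda$ be the positive part of the largest eigenvalue of $\tilde Q$, and put $\delta=1-2\theta\lambda$. Then $\delta>0$, because the denominator of (\ref{IS}) is finite.

If $\delta\le1/2$, then $\lambda\ge1/(4K)$. Proposition \ref{P5}, with the absolute constant $c_1=c_{1/(4K)}$, gives
\[
0>\tilde\Psi'(0)+\theta\tilde\Psi(0)\ge\Big(c_1-\frac\delta{2\lambda}\Big)\tilde\Psi(0).
\]
In all cases, therefore, $\delta\ge\delta_0:=\min\{1/2,c_1/(2K)\}$. Let $\lambda_j,b_j$ be the diagonal coefficients of $\tilde Q$. Using $-\log(1-y)-y\le y^2/(2(1-y_+))$ for $y<1$, and (\ref{std}), we get
\[
\log\E_se^{\theta\tilde Q}=\sum_j\Big[-\frac12\log(1-2\theta\lambda_j)-\theta\lambda_j+\frac{\theta^2b_j^2}{2(1-2\theta\lambda_j)}\Big]\le\frac{\theta^2}{2\delta_0}.
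\]
The numerator of (\ref{IS}) is at least $c_0e^{-KK_0}$ by (\ref{mass}). It is also at least $1/2-C/\sqrt d-\theta$, by (\ref{BE}) and $e^y\ge1+y$. Thus
\[
\eps\ge e^{-K^2/(2\delta_0d)}\max\Big\{c_0e^{-KK_0},\ \frac12-\frac{C+K}{\sqrt d}\Big\}.
\]
This contradicts (\ref{level}) when $\eps_0$ is small enough and $C_0$ is large enough.
\end{proof}

\begin{remark}
By Theorem \ref{T1}(b), the assumption $d\ge3$ is necessary, and the level in (\ref{level}) cannot exceed $p_d$. The one-term Edgeworth expansion gives $p_d=\frac12-\frac{2+o(1)}{3\sqrt{\pi d}}$, so the order $d^{-1/2}$ is optimal. We have not computed $\eps_0$, and the proof would give a very small value.
\end{remark}

\section{Numerical Examples}\label{S6}
The values in Table \ref{tab} are evaluations of the closed forms $p_d$ and $p(r)$. No simulation is involved.

\begin{table}[h]
\centering
\caption{Sharp convexity levels for central positive forms.}\label{tab}
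\begin{tabular}{c|ccccc|ccc}
\hline\hline
&\multicolumn{5}{c|}{Independent columns, $d$}&\multicolumn{3}{c}{Two antennas, correlation $\rho$}\\
&$1,2$&$3$&$4$&$6$&$8$&$0.1$&$0.5$&$0.8$\\ \hline
Level&$0$&$0.199$&$0.264$&$0.323$&$0.353$&$0.263$&$0.230$&$0.156$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Example 1: Power Allocation Over Correlated Nakagami Fading}
\subsubsection{Problem Setup}
Let $H=\Sigma^{1/2}X$ be real with $2k$ columns. Its squared row norms $|H_i|^2$ are correlated gamma gains of shape $k$. With branch powers $w_i\ge0$, maximum ratio combining (MRC) gives an SNR proportional to $\sum_iw_i|H_i|^2$.
\subsubsection{Results and Discussions}
Take $k=1.5$, the shape used in \cite{BAT}. By Theorem \ref{T1} and Remark \ref{channel}, the admissible powers form a convex set for every outage target up to $p_3\approx19.87\%$. This holds for any number of branches and any $\Sigma$. Every local minimizer of a convex power cost over this set is then a global one. For $k=1$, convexity fails at every target, already for three independent branches.

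\subsection{Example 2: Covariance Design Over Rayleigh and Rician Fading}
\subsubsection{Problem Setup}
A transmitter with $N$ arbitrarily correlated antennas uses the covariance $W$. A receiver with $m$ antennas collects the power $\tr(H^*WH)$.
\subsubsection{Results and Discussions}
For Rayleigh fading with $H=\Sigma^{1/2}X\Sigma_r^{1/2}$ and two equally strong receive antennas of correlation $\rho\in[0,1)$, we have $r=(1-\rho)/(1+\rho)$. By Theorem \ref{T2}, a $15\%$ outage constraint is still convex when $\rho=0.8$.

For Rician fading, let $H=M+\Sigma^{1/2}X$ with $m\ge2$, and let $W_2,W_3,\dots$ be interfering covariances. For a target ratio $\gamma$ and noise power $N_0$, Theorem \ref{T4} shows that
\[
\PP\Big(\tr H^*\Big(\frac{W_1}\gamma-\sum_{j\ge2}W_j\Big)H<N_0\Big)\le\eps
\]
is jointly convex in the $W_j$ in the range (\ref{level}). For $m=1$, this is the constraint approximated in \cite{Wang}. Theorem \ref{T1}(b) shows that it is then non-convex at every level, already for $M=0$, $\Sigma=I$ and $N=3$.

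\section{Conclusion}
For the class of forms $\cQ_N$, left-tail constraints are convex in all dimensions at some positive level if and only if each row of the channel has at least three real Gaussian components. For central positive forms, the exact level is $\PP(\chi_d^2\le d-2)$, and power allocation under linear constraints becomes NP-hard beyond it. For non-central and indefinite forms, we obtained an absolute positive level and the optimal rate of approach to $1/2$. The exact level in that case is not determined here.

\begin{thebibliography}{99}
\bibitem{BAT} C.~Ben Issaid, M.-S. Alouini, R.~Tempone, Efficient Monte Carlo simulation of the left tail of positive Gaussian quadratic forms, arXiv preprint, January 2019.
\bibitem{Kataoka} S.~Kataoka, A stochastic programming model, Econometrica 31 (1963) 181--196.
\bibitem{LLS} C.~M. Lagoa, X.~Li, M.~Sznaier, Probabilistically constrained linear programs and risk-adjusted controller design, SIAM J. Optim. 15 (2005) 938--951.
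\bibitem{HS} R.~Henrion, C.~Strugarek, Convexity of chance constraints with independent random variables, Comput. Optim. Appl. 41 (2008) 263--276.
\bibitem{ZL} H.~Zhang, A.~Lisser, Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables, arXiv:2609.15403.
\bibitem{LAMR} Y.~Laguel, W.~van Ackooij, J.~Malick, G.~Ramalho, On the convexity of level-sets of probability functions, arXiv:2102.04052.
\bibitem{Wang} K.-Y. Wang, A.~M.-C. So, T.-H. Chang, W.-K. Ma, C.-Y. Chi, Outage constrained robust transmit optimization for multiuser MISO downlinks: Tractable approximations by conic optimization, arXiv:1108.0982.
\bibitem{BDHP} M.~E. Bock, P.~Diaconis, F.~W. Huffer, M.~D. Perlman, Inequalities for linear combinations of gamma random variables, Canad. J. Statist. 15 (1987) 387--395.
\bibitem{RS} F.~Roosta-Khorasani, G.~J. Sz\'ekely, Schur properties of convolutions of gamma random variables, arXiv:1601.04731.
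\bibitem{AHT} E.~Abbe, S.-L. Huang, E.~Telatar, Proof of the outage probability conjecture for MISO channels, IEEE Trans. Inform. Theory 59 (2013) 2596--2602.
\bibitem{Efron} B.~Efron, Increasing properties of P\'olya frequency functions, Ann. Math. Statist. 36 (1965) 272--279.
\bibitem{GLSc} C.~Gouri\'eroux, J.-P. Laurent, O.~Scaillet, Sensitivity analysis of values at risk, J. Empirical Finance 7 (2000) 225--245.
\bibitem{Janson} S.~Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.
\bibitem{CW} A.~Carbery, J.~Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, Math. Res. Lett. 8 (2001) 233--248.
\bibitem{EK} S.~N. Ethier, T.~G. Kurtz, Markov Processes: Characterization and Convergence, Wiley, 1986.
\bibitem{Khas} R.~Khasminskii, Stochastic Stability of Differential Equations, 2nd Edition, Springer, 2012.
\bibitem{Davis} C.~Davis, All convex invariant functions of Hermitian matrices, Arch. Math. 8 (1957) 276--278.
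\bibitem{OO} N.~O'Connell, J.~Ortmann, Product-form invariant measures for Brownian motion with drift satisfying a skew-symmetry type condition, arXiv:1201.5586.
\bibitem{SY} J.~G. Shanthikumar, D.~D. Yao, Strong stochastic convexity: Closure properties and applications, J. Appl. Probab. 28 (1991) 131--145.
\bibitem{Sra} S.~Sra, A proof of McLeod's 1959 conjecture on complete homogeneous symmetric ratios, arXiv:2610.07302.
\bibitem{vZ} W.~R. van Zwet, Convex Transformations of Random Variables, Mathematisch Centrum, Amsterdam, 1964.
\bibitem{Karlin} S.~Karlin, Total Positivity, Stanford University Press, 1968.
\bibitem{Kotz} S.~Kotz, N.~L. Johnson, D.~W. Boyd, Series representations of distributions of quadratic forms in normal variables. I. Central case, Ann. Math. Statist. 38 (1967) 823--837.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
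\bibitem{GJ} M.~R. Garey, D.~S. Johnson, Computers and Intractability, Freeman, 1979.
\end{thebibliography}

\end{document}
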